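\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newenvironment{Proof}{\par\noindent{\em Proof.} }{\hfill$\square$\par\medbreak}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{\bf The sharp threshold for boundary controllability and stabilizability of degenerate Timoshenko beams with oscillating power-like stiffnesses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a Timoshenko beam that degenerates at $x=0$ and is controlled at the other end. Each stiffness $a\in\{K,EI\}$ is comparable to a power $x^\theta$, $0<\theta<2$, and satisfies $m\le xa'/a\le M$, with its own parameters $m<\theta<M$. We show that all beams in such a class are exactly controllable, or exponentially stabilized by boundary state and velocity feedback, if and only if
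\[
\theta+\frac{M-m}{\pi}\sin\frac{\pi(\theta-m)}{M-m}<2
\]
for both stiffnesses. No smallness of the coupling is needed. Beyond the threshold we prove a polynomial decay rate, and we show that it is optimal in two explicit parameter ranges. In one of them, conversion between shear and bending waves makes some beams decay more slowly than every string in either coefficient class.
\end{abstract}

\section{Introduction}
A damaged beam may lose its stiffness at one end, and it need not do so regularly. We ask how much irregularity a controller at the sound end can tolerate. The deflection $w$ and the angle $\psi$ satisfy, for $t>0$ and $0<x<\ell$,
\begin{align}\label{beam}
&\rho w_{tt}-(K(w_x+\psi))_x=0,\qquad I_\rho\psi_{tt}-(EI\psi_x)_x+K(w_x+\psi)=0,\notag\\
&w(t,0)=0\ \text{ if }\theta_1<1,\qquad (K(w_x+\psi))(t,0)=0\ \text{ if }\theta_1\ge1,\\
&\psi(t,0)=0\ \text{ if }\theta_2<1,\qquad (EI\psi_x)(t,0)=0\ \text{ if }\theta_2\ge1.\notag
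\end{align}
Here $\rho,I_\rho>0$ are constants, and $K(x)$, $EI(x)$ are comparable to $x^{\theta_1}$, $x^{\theta_2}$ with $0<\theta_j<2$. At $x=\ell$ we apply Dirichlet or Robin controls,
\begin{align}
&w=F_1,\qquad \psi=F_2,\label{D}\\
&K(w_x+\psi)+\gamma w=F_1,\qquad EI\psi_x+\delta\psi=F_2,\label{R}
\end{align}
or we close \eqref{R} by the feedback
\begin{equation}\label{FB}
F_1=-\alpha w_t(t,\ell),\qquad F_2=-\beta\psi_t(t,\ell).
\end{equation}
Throughout, $\alpha,\beta,\gamma,\delta>0$.

For the degenerate string, Alabau-Boussouira, Cannarsa and Leugering \cite{ACL} proved observability and exponential stability when $\mu_a:=\sup x|a'|/a<2$. They also showed that observability fails for $a=x^\theta$, $\theta\ge2$, where the travel time is infinite. Leugering, Wang and Zhang \cite{LWZ} treated the Timoshenko beam under the condition
\begin{equation}\label{small}
\max\{\mu_K,\mu_{EI}\}+2C_h<2,
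\end{equation}
where $C_h\ge\ell\sqrt{\rho/I_\rho}$ measures the coupling. They left open what happens as $\max\{\mu_K,\mu_{EI}\}$ approaches $2$.

We determine how far \eqref{small} can be relaxed for stiffnesses comparable to powers. For $0<\theta<2$ and $m<\theta<M$, let $\mathcal A(\theta,m,M)$ consist of all $a\in C^1(]0,\ell])$ such that $a/x^\theta$ lies between two positive constants and $m\le xa'/a\le M$. Put
\begin{equation}\label{Theta}
\Theta=\theta+\frac{M-m}{\pi}\sin\frac{\pi(\theta-m)}{M-m}.
\end{equation}
If $\Theta<2$ for the classes of both $K$ and $EI$, then the beam is exactly controllable in some time and \eqref{FB} stabilizes it exponentially. If $\Theta\ge2$ for one class, both properties fail for some beam in these classes, although its travel times are finite (Theorems \ref{obs} and \ref{stab}). Three consequences show the position of this threshold.
\begin{enumerate}
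\item Since $\Theta<M$, the condition $\mu_K,\mu_{EI}<2$ suffices within these classes. The term $C_h$ can be dropped, also in the mixed weak--strong cases.
\item The bound $\mu_a\le\mu$ suffices exactly when $\theta+\frac{2\mu}{\pi}\cos\frac{\pi\theta}{2\mu}<2$. The critical $\mu$ tends to $\pi$ as $\theta\to0$, is about $2.125$ for $\theta=1$, and tends to $2$ as $\theta\to2$.
\item For nondecreasing stiffnesses ($m=0$) we have $\Theta\uparrow2\theta$ as $M\to\infty$. Every finite $M$ is therefore allowed if $\theta\le1$, whereas counterexamples exist for every $\theta>1$.
\end{enumerate}
Beyond the threshold, the energy of classical solutions decays like $t^{-2/\sigma}$ or faster, with $\sigma$ given in \eqref{sigma}. We prove that $\sigma$ is optimal in two ranges. The first contains all supercritical classes sufficiently near the threshold. In the second, $K$ and $EI$ degenerate at different rates, and the losses of the two equations add up, less an explicit cost for converting one kind of wave into the other.

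Our constructions belong to a known circle of ideas. Gluing resonant coefficients on shrinking intervals goes back to Colombini, De Giorgi and Spagnolo \cite{CDS}. Castro and Zuazua \cite{CZ} used it to destroy the observability of nondegenerate strings, and Fanelli and Zuazua \cite{FZ} related the loss of derivatives to the modulus of continuity. For time-dependent speeds, the bound $|c'(t)|\le C/t$ gives a finite loss \cite{CDK}; see \cite{GG} for optimality and \cite{GGR} for vanishing oscillating speeds. Choosing a coefficient as a step function of the Pr\"ufer angle, and the resulting factor $2/\pi$, are known from the sharp bounds on embedded eigenvalues \cite{AE,Rem}. To our knowledge, the threshold \eqref{Theta} is new even for one string, as is the interaction of the two losses. In contrast to \cite{ACL,LWZ}, we require comparability to a power and give no explicit control time.

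Section \ref{prelim} fixes the setting. Section \ref{upper} proves an inverse inequality at fixed frequency, and Section \ref{lower} constructs trapped waves. Sections \ref{secobs} and \ref{secstab} draw the conclusions for controllability and stabilizability.

\section{Assumptions and preliminaries}\label{prelim}
\subsection{The degenerate coefficients}
We assume
\[
{\bf (H)}:\qquad K\in\mathcal A(\theta_1,m_1,M_1),\qquad EI\in\mathcal A(\theta_2,m_2,M_2),
\]
and define $\Theta_1,\Theta_2$ by \eqref{Theta}. Write $\{1,2\}=\{f,s\}$ with $\theta_f\le\theta_s$; the letters stand for the fast and the slow wave near $x=0$. Set
\begin{equation}\label{sigma}
\begin{gathered}
\sigma_j=\frac{\Theta_j-2}{2-\theta_j}\quad(j=1,2),\qquad
\sigma_0=\frac{\Theta_s+2+2(\theta_s-\theta_f)}{2-\theta_f},\\
\sigma=\max\{\sigma_1,\ \sigma_2,\ \sigma_1+\sigma_2-\sigma_0\}.
\end{gathered}
\end{equation}
Then $\sigma$ has the sign of $\max_j\Theta_j-2$. If $\theta_1=\theta_2$, then $\sigma_0>\sigma_s$ and $\sigma=\max\{\sigma_1,\sigma_2\}$. Let $\Lambda(\lambda)$ be $1$, $\log\lambda$ or $\lambda^\sigma$ according as $\sigma<0$, $\sigma=0$ or $\sigma>0$. Define $\Lambda_j$ in the same way from $\sigma_j$. We also use
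\[
d_j=1-\frac{\theta_j}2,\quad r_j=\frac{\Theta_j-\theta_j}4,\quad
\kappa=1-\frac{\theta_s-\theta_f}4,\quad \nu=\frac{3\theta_s-\theta_f}4,
\]
so that
\begin{equation}\label{expo}
\sigma_j=\frac{2r_j}{d_j}-1,\qquad \sigma_f-\sigma_0=\frac{2(r_f-r_s-\nu)}{d_f}-2 .
\end{equation}
The frequency $\lambda$ is large and positive unless stated otherwise. Constants, including those implicit in the two-sided comparison $\asymp$, do not depend on $\lambda$ or on the solution.

\subsection{Weighted spaces and well-posedness}
Put $u=(\sqrt\rho\,w,\sqrt{I_\rho}\,\psi)$, $a_1=K/\rho$, $a_2=EI/I_\rho$ and $b=\sqrt{\rho/I_\rho}$. With $p_1=a_1(u_1'+bu_2)$ and $p_2=a_2u_2'$, the equations become
\[
\partial_t^2u_1=p_1',\qquad \partial_t^2u_2=p_2'-bp_1.
\]
The feedback reads $p_j+\gamma_ju_j+\alpha_j\partial_tu_j=0$ at $\ell$, with $\alpha_j,\gamma_j>0$.

Let $\mathcal V$ be the space of locally absolutely continuous pairs $u$ on $]0,\ell]$ with $\sqrt{a_j}u_j'\in L^2$, and with $u_j(0)=0$ if $\theta_j<1$. Its norm is given by
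\[
\|u\|_{\mathcal V}^2=\sum_j\Big(\int_0^\ell\frac{|p_j|^2}{a_j}dx+\gamma_j|u_j(\ell)|^2\Big).
\]
Since $x/a_j\in L^1$, it embeds compactly into $\mathcal H=L^2(0,\ell)^2$. Let $\mathcal V_0=\{u\in\mathcal V:u(\ell)=0\}$. The energy of $Y=(u,\dot u)\in\mathcal V\times\mathcal H$ is $E=\frac12\|Y\|^2$.

By the usual Lax--Milgram argument, the homogeneous problems \eqref{D} and \eqref{R} have skew-adjoint generators $\mathbb A_D$ on $\mathcal V_0\times\mathcal H$ and $\mathbb A_R$ on $\mathcal V\times\mathcal H$. The feedback problem has an m-dissipative generator $\mathbb A$ on $\mathcal V\times\mathcal H$. All three have compact inverses, and
\begin{equation}\label{diss}
\Re\langle(i\lambda-\mathbb A)Y,Y\rangle=\sum_j\alpha_j|\dot u_j(\ell)|^2 .
\end{equation}
The observations are $\mathcal C_DY=p(\ell)$ and $\mathcal C_RY=\dot u(\ell)$. They are admissible, by the classical multiplier $\chi u_x$ with $\chi$ supported near $\ell$. We use two known criteria.

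\smallskip\noindent{\bf (C1)} \cite{Mil,TW}. A skew-adjoint $\mathbb A_0$ with admissible observation $\mathcal C$ is exactly observable in some time if and only if, for some $C$,
\begin{equation}\label{hautus}
\|Y\|\le C\big(\|(i\lambda-\mathbb A_0)Y\|+|\mathcal CY|\big)\qquad(\lambda\in\mathbb R,\ Y\in D(\mathbb A_0)).
\end{equation}
{\bf (C2)} \cite{Pr,BT}. Let $\mathbb A$ generate a contraction semigroup on a Hilbert space and have no spectrum on $i\mathbb R$. The semigroup is exponentially stable if and only if $(i\lambda-\mathbb A)^{-1}$ is uniformly bounded for $\lambda\in\mathbb R$. For $\sigma>0$, this resolvent is $O(|\lambda|^\sigma)$ at infinity if and only if $\|e^{t\mathbb A}\mathbb A^{-1}\|=O(t^{-1/\sigma})$.

\subsection{The stationary system}
Suppose that $(i\lambda-\mathbb A)(u,\dot u)=(\varphi,-h)$, or the same with $\mathbb A_D$ or $\mathbb A_R$. Put $v=-i\dot u=\lambda u+i\varphi$ and $g=i(\varphi_1'+b\varphi_2,\varphi_2')$. Then
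\begin{equation}\label{S}
\begin{aligned}
v_1'&=\lambda p_1/a_1-bv_2+g_1,& p_1'&=-\lambda v_1+h_1,\\
v_2'&=\lambda p_2/a_2+g_2,& p_2'&=-\lambda v_2+bp_1+h_2.
\end{aligned}
\end{equation}
We study \eqref{S} for general sources. Write $U_j=(v_j,p_j)$, $G_j=(g_j,h_j)$, $U=(U_1,U_2)$, $G=(G_1,G_2)$, and
\[
\|U_j\|^2=\int(|v_j|^2+x^{-\theta_j}|p_j|^2)dx,\qquad
\|G_j\|^2=\int(x^{\theta_j}|g_j|^2+|h_j|^2)dx .
\]
A subscript indicates the interval when necessary. We always assume $\|G\|<\infty$. A solution is \emph{regular} if $\|U\|<\infty$, $v_j(0)=0$ when $\theta_j<1$, and $p_j(0)=0$ when $\theta_j\ge1$. Elements of the three domains give regular solutions.

Differentiating $\sum_j(|v_j|^2+|p_j|^2/a_j)$ eliminates $\lambda$. Hence, for fixed $x_0>0$,
\begin{equation}\label{away}
|U(x)|\le C(|U(y)|+\|G\|)\qquad(x,y\in[x_0,\ell]).
\end{equation}

The system has real coefficients, so it suffices to estimate real solutions. For these we introduce
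\[
z_j=x^{\theta_j/4}v_j+ix^{-\theta_j/4}p_j,\qquad N_j=\lambda x^{d_j},\qquad
a_j=\frac{x^{\theta_j}}{1+q_j/N_j},
\]
where the last formula defines $q_j$. Then $\|U_j\|^2=\int x^{d_j}|z_j|^2\,dx/x$. When $G=0$,
\begin{equation}\label{z}
xz_j'=-iN_jz_j+\frac{\theta_j}4\bar z_j+q_j\Im z_j+e_j,
\end{equation}
with $e_1=-bx^{1+(\theta_1-\theta_2)/4}\Re z_2$ and $e_2=ibx^{1+(\theta_1-\theta_2)/4}\Im z_1$. In particular,
\begin{equation}\label{coupling}
|e_j|\le bx^\kappa|z_{3-j}|\qquad(x\le1).
\end{equation}
A source $G$ adds to $z_j'$ a term of $L^1$ norm at most $C\|G\|$, because $\theta_j<2$.

\section{Pr\"ufer identities and the inverse inequality}\label{upper}
\subsection{A single string}
We drop the index and consider
\begin{equation}\label{string}
v'=\lambda p/a+g,\qquad p'=-\lambda v+h,\qquad a\in\mathcal A(\theta,m,M).
\end{equation}
Let $[z]=\Im z$ if $\theta<1$ and $[z]=\Re z$ if $\theta\ge1$.

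\begin{proposition}\label{tip}
There is $n_0\in\,]0,1[$ such that, whenever $N(\xi)\le2n_0$ and $c\in\mathbb R$, system \eqref{string} has exactly one regular solution on $]0,\xi]$ with $[z(\xi)]=c$. It satisfies
\[
\xi^{-d/2}\|U\|_{(0,\xi)}+|z(\xi)|\le C\big(|c|+\xi^{d/2}\|G\|_{(0,\xi)}\big).
\]
\end{proposition}
\begin{Proof}
If $\theta<1$, integrate the equation for $v$ from $0$ and that for $p$ from $\xi$. If $\theta\ge1$, interchange the endpoints. The resulting integral operators map sources to states with squared Hilbert--Schmidt norm at most
\[
\int_0^\xi\!\int_0^xy^{-\theta}dy\,dx\quad\text{or}\quad\int_0^\xi x^{1-\theta}dx,
\]
respectively. Both are $O(\xi^{2d})$. The constant term has norm at most $C\xi^{d/2}|c|$. For small $\lambda\xi^d$, the contraction principle gives existence, uniqueness and the bound on $\|U\|$. By Cauchy--Schwarz, the other component of $z(\xi)$ is at most $C\xi^{d/2}(\lambda\|U\|+\|G\|)$ in modulus.
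\end{Proof}

We take the same $n_0$ for both strings and define $x_j$ by $N_j(x_j)=n_0$. Thus $x_s\le x_f$, and \eqref{expo} gives, for fixed $x_0$,
\begin{equation}\label{Lj}
\int_{x_j}^{x_0}x^{d_j-2r_j}\frac{dx}x\asymp\Lambda_j(\lambda).
\end{equation}

Next we record an averaging identity. Let $H$ be continuous and $\pi$-periodic with mean $\langle H\rangle$. Suppose that $N(y)\ge n_0$, and that $n\asymp N$, $|tn'|\le Cn$ and $|t\phi'+n|\le C$ for $t\in[y,x]$. Then
\begin{equation}\label{av}
\int_y^xH(\phi(t))\frac{dt}t=\langle H\rangle\log\frac xy+O(\|H\|_\infty).
\end{equation}
Indeed, let $H_1$ be the periodic primitive of $H-\langle H\rangle$ vanishing at $0$. We have
\[
\frac{H(\phi)-\langle H\rangle}t=-\frac{(H_1(\phi))'}n+O\Big(\frac{\|H\|_\infty}{tn}\Big).
\]
Now integrate by parts and use $\int_y^xdt/(tn)\le C$.

Put $\phi_0=\pi(\theta-m)/(M-m)$. Let $k_*(\phi)=M$ if $\cos2\phi>\cos\phi_0$, and $k_*(\phi)=m$ otherwise. Direct integration gives
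\begin{equation}\label{bang}
\langle k_*\rangle=\theta,\qquad\langle k_*\cos2\phi\rangle=\Theta-\theta=4r.
\end{equation}

\begin{proposition}\label{growth}
Let $U\ne0$ solve \eqref{string} with $G=0$, and let $y\le x$. The ratio $|z(x)|/|z(y)|$ and its reciprocal are bounded by
\begin{enumerate}
\item[\rm(i)] $C(x/y)^r$ if $N(y)\ge n_0$, and by $C$ if in addition $a$ is the pure power $x^\theta$;
\item[\rm(ii)] $C(x/y)^{\theta/4}$ if $N(x)\le n_0$, and by $(x/y)^{\theta/4}$, without restriction on $N$, if $a$ is the pure power.
\end{enumerate}
\end{proposition}
\begin{Proof}
Write $a^{1/4}v+ia^{-1/4}p=Re^{i\phi}$ and $k=xa'/a$. Then $R\asymp|z|$, and
\[
x(\log R)'=\frac k4\cos2\phi,\qquad x\phi'=-\frac{\lambda x}{\sqrt a}-\frac k4\sin2\phi .
\]
The function $H=(k_*-\theta)(\cos2\phi-\cos\phi_0)+\theta\cos2\phi$ is continuous and has mean $4r$. Since $m\le k\le M$,
\[
k\cos2\phi\le H(\phi)+(k-\theta)\cos\phi_0 .
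\]
The integral of $(k-\theta)/x$ is an increment of $\log(a/x^\theta)$, and so is bounded. Thus \eqref{av} gives one bound in (i). Replacing $\phi$ by $\phi+\pi/2$ gives the other. For the pure power, apply \eqref{av} to $\cos2\phi$.

For (ii), equation \eqref{z} gives $|x(\log|z|)'|\le\theta/4+|q|$. Here $|q|\le CN$, and $q=0$ for the pure power.
\end{Proof}

\subsection{The inverse inequality}
When $\theta_f<\theta_s$, a change of variables removes the leading action of the fast wave on the slow one. Choose $x_0\le\min\{1,\ell\}$ with $a_s\le a_f/2$ on $]0,x_0]$, and put
\begin{equation}\label{AB}
A=\frac{-ba_1}{a_1-a_2},\quad B=-a_2A,\quad
\tilde v=v_s+\frac{Ap_f}\lambda,\quad\tilde p=p_s+\frac{Bv_f}\lambda .
\end{equation}
From \eqref{S} and the relations $A+B/a_2=0$, $A+B/a_1=-b$, we obtain
\begin{equation}\label{NF}
\begin{aligned}
\tilde v'&=\lambda\tilde p/a_s+g_s+\lambda^{-1}\big(A'p_f+Ah_f+\mathbf 1_{s=1}\,bAp_s\big),\\
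\tilde p'&=-\lambda\tilde v+h_s+\lambda^{-1}\big(B'v_f+Bg_f-\mathbf 1_{s=2}\,bBv_s\big).
\end{aligned}
\end{equation}
Moreover, $|A|\le C$, $|xA'|\le Cx^{\theta_s-\theta_f}$ and $|B|+|xB'|\le Cx^{\theta_s}$. Let $\tilde U=(\tilde v,\tilde p)$ and $\tilde z=x^{\theta_s/4}\tilde v+ix^{-\theta_s/4}\tilde p$. The terms containing $B'$, $A'$ and the indicators contribute to $x\tilde z'$ at most
\begin{equation}\label{rem}
C\lambda^{-1}x^\nu|z_f|,\qquad C\lambda^{-1}x^{\nu+(\theta_s-\theta_f)/2}|z_f|,\qquad C\lambda^{-1}x^{\nu+\kappa}|z_s|,
\end{equation}
respectively. On $]0,x_0]$ we also have
\begin{equation}\label{close}
|\tilde z-z_s|\le\frac C\lambda x^{(\theta_s+\theta_f)/4}|z_f|=\frac{Cx^\kappa}{N_s}|z_f|,\qquad
\|\tilde U-U_s\|\le\frac C\lambda\|U_f\| .
\end{equation}

\begin{proposition}\label{inverse}
Under {\rm(H)}, every regular solution of \eqref{S} satisfies
\[
\|U\|^2\le C\Lambda(\lambda)\big(|U(\ell)|^2+\|G\|^2\big).
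\]
For the single string with index $j$, the same holds with $\Lambda_j$.
\end{proposition}
\begin{Proof}
Put $D=|U(\ell)|+\|G\|$ and fix a small $x_0$. By \eqref{away}, $|U|\le CD$ on $[x_0,\ell]$. With $r=\max\{r_1,r_2\}$, define
\[
W(x)=x^{-r}\ \text{ on }[x_f,x_0],\qquad
W(x)=x_f^{-r}(x_f/x)^{r_s+\theta_f/4}\ \text{ on }[x_s,x_f].
\]
By Proposition \ref{growth}, both scalar propagators from $y$ to $x\le y$ are bounded by $CW(x)/W(y)$. Variation of constants, \eqref{coupling} and Gronwall's inequality with the integrable kernel $x^{\kappa-1}$ give
\begin{equation}\label{crude}
|z_1|+|z_2|\le CDW\quad\text{on }[x_s,x_0].
\end{equation}
Since $d_f\ge d_s$ and $x_f\ge x_s$, \eqref{Lj} yields
\[
\|U_f\|^2_{(x_f,\ell)}\le CD^2(\Lambda_f+\Lambda_s)\le CD^2\Lambda.
\]
If $\theta_f=\theta_s$, the same bound holds for $U_s$.

If $\theta_f<\theta_s$, we apply variation of constants to \eqref{NF}. By \eqref{rem} and \eqref{crude}, on $[x_s,x_0]$,
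\[
|\tilde z(x)|\le CDx^{-r_s}\Big(1+\frac1\lambda\int_{x_s}^{x_0}y^{\nu+r_s}W(y)\frac{dy}y\Big).
\]
As $\nu>\theta_f/4$, the integral is at most $C(\log\lambda+x_f^{\nu+r_s-r_f})$. Hence \eqref{expo} gives
\[
\|\tilde U\|^2_{(x_s,x_0)}\le CD^2(1+\lambda^{\sigma_f-\sigma_0})\Lambda_s\le CD^2\Lambda .
\]
When $\sigma_s\le0$, the last step uses $\lambda^{-\sigma_0}\Lambda_s\le C$. In view of \eqref{close}, we have in all cases
\[
\|U_j\|_{(x_j,\ell)}\le CD\Lambda^{1/2}+C\lambda^{-1}\|U\|,\qquad j=1,2.
\]
Finally, apply Proposition \ref{tip} at a minimum point of $|z_j|$ in $[x_j,2x_j]$, treating the coupling as a source. This gives
\[
\|U_j\|_{(0,x_j)}\le C\|U_j\|_{(x_j,2x_j)}+C\lambda^{-1}(\|G\|+\|U\|).
\]
We add these estimates and absorb $C\lambda^{-1}\|U\|$. For one string, use $W=x^{-r_j}$ and omit the coupling.
\end{Proof}

\section{Trapped waves}\label{lower}
We now prescribe $q_1,q_2$, and thereby $a_1,a_2$. Call $a_j$ \emph{admissible} if
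\[
\tfrac12\le a_j/x^{\theta_j}\le2,\qquad m_j\le xa_j'/a_j\le M_j.
\]
We say that a function $\Gamma(\lambda)$ is \emph{attained} if the following holds for every sufficiently small $x_0$, some $c=c(x_0)>0$ and all large $\lambda$. There are admissible $a_1,a_2$ with $q_j\in C_c^\infty(]0,x_0[)$, and a real regular solution $U\ne0$ of \eqref{S} with $G=0$, such that
\[
\|U\|^2_{(0,x_0)}\ge c\,\Gamma(\lambda)|U(x_0)|^2 .
\]

In this section $n_0$ and $x_j$ refer to the pure powers, and $q_1=q_2=0$ on $]0,x_s]$. Given real $c_1,c_2$, let $z_j^0$ be the homogeneous regular string solution with $[z_j^0(x_s)]=c_j$. Thus $|z_j^0(x_s)|\asymp|c_j|$. There is a regular solution of the homogeneous coupled system on $]0,x_s]$ with
\begin{equation}\label{start}
|z_j(x_s)-z_j^0(x_s)|\le Cx_s^\kappa(|c_1|+|c_2|),\qquad j=1,2.
\end{equation}
To see this, regard the coupling in equation $j$ as a source. Its norm is at most $bx_s^{\theta_1/2}\|U_{3-j}\|$. Since $(d_1+d_2+\theta_1)/2\ge\kappa$, Proposition \ref{tip} gives a contraction with constant $Cx_s^\kappa$ in the norm $\sum_jx_s^{-d_j/2}\|U_j\|$. The same proposition, applied to the difference from the string solution, gives \eqref{start}.

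\subsection{One mirror}
The next proposition realizes the extreme growth in Proposition \ref{growth}(i). We again drop the index.

\begin{proposition}\label{mirror}
Fix a sufficiently large $L\ge8$, depending only on $\theta,m,M$. Let $J=[y_0,y_*]\subset\,]0,1]$ with $N(y_0)=L$ and $y_*\ge4y_0$. There are a smooth $\pi$-periodic $P$ and a cutoff $\chi\in C_c^\infty(]y_0,y_*[)$, with $P,P',\chi,x\chi'$ uniformly bounded, that have the following property. Suppose that a nowhere vanishing $z$ solves \eqref{z} on a subinterval of $J$, with $q=\chi P(\arg z)$, and that $\omega=|e|/|z|$ satisfies
\begin{equation}\label{omega}
\sup\omega+\int\omega\,\frac{dx}x\le1 .
\end{equation}
Then on this subinterval $a$ is admissible and $|z(y)|\asymp(x/y)^r|z(x)|$. All constants depend only on $\theta,m,M$.
\end{proposition}
\begin{Proof}
Let $\theta+P'$ be a mollification of $k_*(\cdot+\pi/2)$, with $P(0)=0$. By \eqref{bang}, $P$ is periodic and $m\le\theta+P'\le M$. We mollify so finely that
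\[
|\langle P'\cos2\phi\rangle+4r|\le1/\log\lambda.
\]
Take $\chi=\chi_0\,(1-L/(2N))$, where the cutoff $0\le\chi_0\le1$ equals $1$ on $[2y_0,y_*/2]$ and satisfies $|x\chi_0'|\le C$.

With $\phi=\arg z$ we have $x\phi'=-N+O(1)$. Consequently
\[
\frac{xa'}a=\theta-\frac{x(q/N)'}{1+q/N}=\theta+\chi P'(\phi)+O(1/N),
\]
uniformly for large $L$. The number $\theta+\chi P'$ lies in $[m,M]$, at distance at least $\frac L{2N}\min\{\theta-m,M-\theta\}$ from the endpoints. Hence $a$ is admissible if $L$ is large. Next,
\[
x(\log|z|)'=\tfrac\theta4\cos2\phi+\tfrac12\chi P(\phi)\sin2\phi+O(\omega).
\]
We have $\int_J(1-\chi)dx/x\le C$ and $\frac12\langle P\sin2\phi\rangle=\frac14\langle P'\cos2\phi\rangle$. Since $\log(y_*/y_0)\le C\log\lambda$, the assertion follows from \eqref{av}.
\end{Proof}

We call this choice of $q$ a \emph{mirror} for $z$ on $J$. Inserting it into \eqref{S} gives a nonlinear ordinary differential equation, which is smooth while $z\ne0$. We solve that equation first, and then regard $q$ as a fixed function of $x$. We use the same $L$ for both indices and define $y_j\asymp x_j$ by $N_j(y_j)=L$.

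\begin{proposition}\label{one}
If $2\le\Theta_j<4-(\theta_s-\theta_j)$, then $\Lambda_j$ is attained, with $q_{3-j}=0$.
\end{proposition}
\begin{Proof}
Put $k=3-j$. Start from \eqref{start} with $c_j=1$ and $c_k=0$. Integrate towards $x_0$, with $q_k=0$ and a mirror for $z_j$ on $[y_j,x_0]$. Let $\bar r=\max\{r_j,\theta_f/4\}$. The hypothesis gives
\[
\bar r<1-\theta_s/4=\kappa-\theta_f/4 .
\]
Initially $|z_k|\le Cx_s^\kappa|z_j|$. As long as $|z_k|\le|z_j|$, condition \eqref{omega} holds for small $x_0$, and
\[
|z_j(y)|\le C(x/y)^{\bar r}|z_j(x)|\qquad(x_s\le y\le x).
\]
On the mirror this is Proposition \ref{mirror}. Before it, we use $|x(\log|z_j|)'|\le\theta_j/4+bx^\kappa$, together with $y_s\asymp x_s$ if $j=s$.

By Proposition \ref{growth}, the propagator of string $k$ from $y\ge x_s$ to $x\ge y$ is at most $C(x/y)^{\theta_f/4}$. Therefore
\[
\frac{|z_k(x)|}{|z_j(x)|}\le Cx_s^\kappa\Big(\frac x{x_s}\Big)^{\bar r+\theta_f/4}
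+C\int_{x_s}^xy^\kappa\Big(\frac xy\Big)^{\bar r+\theta_f/4}\frac{dy}y\le Cx^\kappa,
\]
with $C$ independent of $x_0$. For small $x_0$, the inequality $|z_k|\le|z_j|$ thus persists up to $x_0$. We conclude that $|z_j(x)|\asymp(x_0/x)^{r_j}|z_j(x_0)|$ on $[y_j,x_0]$, and integrate as in \eqref{Lj}.
\end{Proof}

\subsection{Two mirrors in series}
We now place a mirror for the slow wave near the tip and one for the fast wave further out. Between them, a small modulation of the slow stiffness converts one wave into the other.

\begin{proposition}\label{two}
If $\min\{\sigma_1,\sigma_2\}>\sigma_0$ and $\Theta_s<4$, then $\lambda^{\sigma_1+\sigma_2-\sigma_0}$ is attained.
\end{proposition}
\begin{Proof}
The inequality $\sigma_s>\sigma_0$ forces $\theta_f<\theta_s$ and $\Theta_s>2$, and hence $\sigma_s>\sigma_0>2$. With \eqref{expo} we obtain
\begin{equation}\label{conseq}
\Theta_s>4d_s,\qquad r_f>\nu,\qquad\max\{r_s,\theta_f/4\}<\kappa-\theta_f/4 .
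\end{equation}
Put $\xi=y_f$, $\varepsilon=\xi^\nu/\lambda$ and $\xi_0=\eta\xi$. The constant $\eta\in\,]0,1/2[$ will be fixed small before $\lambda\to\infty$.

In this proof we compute $A,B$ in \eqref{AB} from the \emph{pure powers}. Our system is the pure-power system with sources $h=0$ and $x^{1+\theta_j/4}g_j=q_j\Im z_j$. Up to factors $1+O(x^{\theta_s-\theta_f})$, we have $B=b_0x^{\theta_s}$ and $xB'=b_0\theta_sx^{\theta_s}$, where $b_0=(-1)^sb$. Also $\Im z_s=\Im\tilde z-\lambda^{-1}x^{-(\theta_s+\theta_f)/4}B\Re z_f$. For bounded $q_j$, \eqref{NF} and \eqref{rem} therefore give
\begin{align}
x\tilde z'&=-iN_s\tilde z+\tfrac{\theta_s}4\bar{\tilde z}+q_s\Im\tilde z+e,\label{zt}\\
e&=\frac{b_0x^\nu}\lambda\big((i\theta_s-q_s)\Re z_f+iq_f\Im z_f\big)
+O\Big(\frac{x^{\nu+\kappa'}}\lambda(|z_f|+|z_s|)\Big),\label{e}
\end{align}
where $\kappa'=\min\{\kappa,(\theta_s-\theta_f)/2\}$. Let $S=N_s/d_s$, so that $xS'=N_s$, and put $Z=e^{iS}\tilde z$.

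\smallskip\emph{Step 1: the solution on $]0,\xi_0]$.}
Take $q_f=0$ and a mirror for $\tilde z$ on $[y_s,\xi_0]$. Set
\[
R_f(x)=(\xi_0/x)^{\theta_f/4},\qquad R_s(x)=\varepsilon\eta^{\theta_s/2}(\xi_0/x)^{r_s}.
\]
In \eqref{start}, choose $c_f$ so that the continued string solution has $|z_f^0(\xi_0)|=1$, and take $c_s=R_s(x_s)$. By Proposition \ref{growth}(ii), $|z_f^0|\le R_f$. For fixed $\eta$, the relations $\lambda\asymp x_s^{-d_s}\asymp\xi^{-d_f}$ and \eqref{conseq} give
\[
\frac{x_s^\kappa R_f(x_s)}{R_s(x_s)}\asymp
\Big(\frac{x_s}\xi\Big)^{\Theta_s/4}\xi^{-(\theta_s-\theta_f)/2}
\asymp\Big(\frac{x_s}\xi\Big)^{\Theta_s/4-d_s}\longrightarrow0 .
\]
Thus \eqref{start} and \eqref{close} imply $|\tilde z(x_s)|\asymp R_s(x_s)$ for large $\lambda$, with constants independent of $\eta$. By Proposition \ref{mirror} and $y_s\asymp x_s$, there is $C_1$, independent of $\eta$, such that
\begin{equation}\label{inner}
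C_1^{-1}R_s\le|\tilde z|\le C_1R_s
\end{equation}
as long as $\omega=|e|/|\tilde z|$ satisfies \eqref{omega}.

Consider the maximal interval starting at $x_s$ on which $|z_f|\le2(R_f+R_s)$ and \eqref{inner} holds with $2C_1$ in place of $C_1$. There $|z_s|\le C(R_f+R_s)$ by \eqref{close}. Variation of constants, \eqref{start} and the last inequality in \eqref{conseq} give
\[
|z_f-z_f^0|\le Cx^\kappa(R_f+R_s).
\]
From \eqref{e} we get
\[
\omega\le\frac{Cx^\nu}\lambda\Big(1+\frac{R_f}{R_s}\Big)
=\frac{Cx^\nu}\lambda+C\eta^{(\theta_s-\theta_f)/4}\Big(\frac x{\xi_0}\Big)^{\nu+r_s-\theta_f/4}.
\]
These constants do not depend on $\eta$, and the exponents are positive. For small $\eta$ and large $\lambda$, \eqref{omega} holds and both defining bounds improve strictly. Hence the interval reaches $\xi_0$. Denoting this solution by the superscript ``in'', we have
\begin{equation}\label{target}
|z_f^{\rm in}(\xi_0)|\to1,\qquad
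\frac{|Z^{\rm in}(\xi_0)|}{|z_f^{\rm in}(\xi_0)|}\le2C_1\varepsilon\eta^{\theta_s/2}.
\end{equation}

\smallskip\emph{Step 2: a family of solutions on $[\xi_0,x_0]$.}
Let $\tau\in\mathbb R$, and let $\zeta\in\mathbb C$ satisfy $|\Re\zeta|,|\Im\zeta|\le\zeta_0\le1$. Integrate from $x_0$ towards $\xi_0$, starting with $z_f(x_0)=e^{i\tau}$ and $\tilde z(x_0)=0$. Use a mirror for $z_f$ on $[\xi,x_0]$, and take
\[
q_s=\chi_1(x/\xi)\cos\phi\;\Re(\zeta e^{-iS}).
\]
Here $\phi$ is the continuous argument of $z_f$ with $\phi(x_0)=\tau$, and $\chi_1\in C_c^\infty(]1/2,1[)$ is a fixed nonzero function with $0\le\chi_1\le1$.

Put $R=(x_0/\xi)^{r_f}$ and $\mu(x)=\lambda^{-1}x^\nu|z_f(x)|$. As long as $|z_s|\le|z_f|$, Proposition \ref{mirror} applies to $z_f$ on $[\xi,x_0]$. On $[\xi_0,\xi]$ we then have
\begin{equation}\label{gap}
|x(\log|z_f|)'|\le\theta_f/4+bx^\kappa,\qquad|x\phi'+N_f|\le2 .
\end{equation}
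Thus $\mu(x)\asymp\varepsilon R(\xi/x)^{r_f-\nu}$, with constants that may depend on $\eta$.

The homogeneous part of \eqref{zt} has bounded propagators on $[\xi_0,x_0]$. This follows from Proposition \ref{growth}(i) on $[\xi,x_0]$, and from the boundedness of $q_s$ on $[\xi_0,\xi]$. Since $r_f>\nu$,
\[
|\tilde z(x)|\le C\int_x^{x_0}\mu(y)\frac{dy}y\le C\mu(x).
\]
By \eqref{close}, $|z_s|\le C|z_f|/\lambda$. So the solution exists and obeys these estimates on all of $[\xi_0,x_0]$, and it depends continuously on $(\tau,\zeta)$.

On $[\xi/2,\xi]$, \eqref{gap} gives $2\le-x\phi'\le L+2$ and $|z_f|\asymp R$, independently of $\eta$. In particular $|x(q_s/N_s)'|\le C|\zeta|$. We fix $\zeta_0$, independently of $\eta$, so that $a_s$ is admissible.

\smallskip\emph{Step 3: the converted amplitude.}
By \eqref{zt},
\[
xZ'=\tfrac{\theta_s}4e^{2iS}\bar Z+\frac{q_s}{2i}(Z-e^{2iS}\bar Z)+e^{iS}e,
\]
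so $|Z|+|xZ'|\le C\mu$. Insert \eqref{e} and expand $\Re(\zeta e^{-iS})$. The right-hand side becomes the sum of
\[
-\tfrac12b_0\zeta\,\chi_1(x/\xi)\,\mu\cos^2\phi,
\]
a remainder $O(x^{\kappa'}\mu)$, and finitely many terms $e^{ikS}H$ with $k\in\mathbb Z\setminus\{0\}$, $|H|\le C\mu$ and $|xH'|\le CN_f\mu$. Here we used $|xz_f'|\le CN_f|z_f|$ and $|xq_f'|\le CN_f$.

We have $N_f/N_s\le x^{\kappa'}$. After one integration by parts in the oscillating terms, their integrals against $dx/x$, and that of the remainder, are therefore bounded by
\[
C\log\lambda\,\sup x^{\kappa'}\mu\le C\varepsilon R\,\xi^{\min\{\kappa',\,r_f-\nu\}}\log\lambda=o(\varepsilon R).
\]
Consequently, uniformly in $\tau,\zeta$,
\[
Z(\xi_0)=\frac{b_0\zeta}2\int_{\xi/2}^\xi\chi_1(x/\xi)\,\mu\cos^2\phi\,\frac{dx}x+o(\varepsilon R).
\]
The bounds at the end of Step 2 show that the integral is at least $c\varepsilon R$. By \eqref{gap}, $c\eta^{\theta_f/4}R\le|z_f(\xi_0)|\le C\eta^{-\theta_f/4}R$. These constants are independent of $\eta$. Hence
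\begin{equation}\label{out}
\frac{Z(\xi_0)}{|z_f(\xi_0)|}=\varepsilon\big(b_0\,c(\tau,\zeta,\lambda)\,\zeta+o(1)\big),\qquad
c(\tau,\zeta,\lambda)\ge c_0\eta^{\theta_f/4},
\end{equation}
where $c(\tau,\zeta,\lambda)$ is real and $c_0>0$ does not depend on $\eta$.

\smallskip\emph{Step 4: matching.}
Fix $\eta$ so small that Step 1 applies and $2C_1\eta^{\theta_s/2}<bc_0\zeta_0\eta^{\theta_f/4}$. Consider the continuous map
\[
(\tau,\zeta)\longmapsto\Big(\phi-\arg z_f^{\rm in},\ \
\frac1{b_0}\Big(\frac Z{|z_f|}-\frac{Z^{\rm in}}{|z_f^{\rm in}|}\Big)\Big)\Big|_{x=\xi_0}\in\mathbb R\times\mathbb C .
\]
For fixed $\lambda$, the difference $\phi(\xi_0)-\tau$ is bounded. So the first component has the sign of $\tau$ on the faces $\tau=\pm\tau_0$, if $\tau_0$ is large. By \eqref{target} and \eqref{out}, the real and imaginary parts of the second component have the corresponding signs on the faces $\Re\zeta=\pm\zeta_0$ and $\Im\zeta=\pm\zeta_0$. The Poincar\'e--Miranda theorem provides a zero.

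The pair $(z_f,\tilde z)$ determines $U$. Thus a positive multiple of this outer solution continues the inner one. The resulting regular solution has $|U(x_0)|\le C\xi^{r_f}$. By \eqref{inner} and \eqref{close}, $\|U\|^2\ge c\,x_s^{d_s}R_s(x_s)^2$. Finally, \eqref{expo} gives
\[
\frac{\|U\|^2}{|U(x_0)|^2}\ge c\,x_s^{d_s-2r_s}\,\lambda^{-2}\xi^{2(\nu+r_s-r_f)}\asymp\lambda^{\sigma_s+\sigma_f-\sigma_0}.
\]
\end{Proof}

\subsection{One beam for infinitely many frequencies}
\begin{proposition}\label{glue}
Let $\Gamma$ be attained, and let $1\le\Gamma_0(\lambda)=o(\Gamma(\lambda))$. There are $K,EI\in C^\infty(]0,\ell])$ satisfying {\rm(H)}, and $\lambda_n\to\infty$, such that
\[
\|(i\lambda_n-\mathbb A)^{-1}\|/\Gamma_0(\lambda_n)\to\infty.
\]
For this beam, \eqref{hautus} fails for both $(\mathbb A_D,\mathcal C_D)$ and $(\mathbb A_R,\mathcal C_R)$.
\end{proposition}
\begin{Proof}
Take the pure powers on $[\ell_1,\ell]$, with $\ell_1$ small. Suppose that the coefficients are fixed on $[\ell_n,\ell]$. Apply the definition of attainment with $x_0=\ell_n$, and continue the solution to $\ell$. By \eqref{away}, a sufficiently large $\lambda_n\ge n$ gives a solution $U^n$ with
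\[
\|U^n\|=1,\qquad|U^n(\ell)|^2\le1/Q_n,\qquad Q_n:=n\Gamma_0(\lambda_n).
\]
Choose $\ell_{n+1}<\ell_n/2$ below the supports of the new $q_j$, and so small that $\lambda_n\|U^n\|_{(0,\ell_{n+1})}\le1/Q_n$. Keep the new coefficients on $[\ell_{n+1},\ell_n]$.

This defines smooth admissible $a_1,a_2$ on $]0,\ell]$. For these final coefficients, $U^n=(v,p)$ is a regular solution of \eqref{S} with $h=0$ and
\[
g_j=\lambda_np_j(x^{-\theta_j}-1/a_j)\mathbf 1_{(0,\ell_{n+1})}.
\]
In particular $\|G\|\le1/Q_n$.

Let $Y_n=(i\lambda_n-\mathbb A)^{-1}(0,v)$, and let $\hat U=(\hat v,\hat p)$ be the associated solution of \eqref{S}. By \eqref{diss} and the feedback law, $|\hat U(\ell)|\le C\|Y_n\|^{1/2}$. The coupling terms cancel in the identities
\[
(v\cdot p)'=\lambda_n\sum_j(p_j^2/a_j-v_j^2)+g\cdot p,\qquad
(v\cdot\hat p-p\cdot\hat v)'=g\cdot\hat p-|v|^2 .
\]
The products vanish at $0$. Indeed, for a regular solution with $\theta_j<1$, $v_j\to0$ and $p_j$ is bounded. If $\theta_j\ge1$, then $p_j=O(x^{1/2})$ and $v_j=o(x^{-1/2})$, because $p_j'$ and $x^{\theta_j/2}v_j'$ belong to $L^2$.

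Integrating the first identity gives $\|v\|_{\mathcal H}^2\ge c>0$ for large $n$. The second then gives
\[
c\le C(\|Y_n\|/Q_n)^{1/2}+C\|Y_n\|/Q_n .
\]
Thus $\|Y_n\|\ge c'Q_n$, which proves the resolvent assertion.

Write $Y_n=(u,i\lambda_nu)$. By \eqref{away}, $\lambda_n|u|+|u'|\le C\|Y_n\|^{1/2}$ on $[\ell/2,\ell]$. Let $\chi$ be smooth, equal to $1$ on $[0,\ell/2]$ and to $0$ near $\ell$. Then $\chi Y_n$ lies in the domains of $\mathbb A_D$ and $\mathbb A_R$, and its observations vanish. Its norm is $(1+o(1))\|Y_n\|$, while its residual in \eqref{hautus} is $O(\|Y_n\|^{1/2})$. Hence \eqref{hautus} fails.
\end{Proof}

\section{Observability and controllability}\label{secobs}
Exact observability in time $T$ means that $E(0)\le C\int_0^T|\mathcal CY(t)|^2dt$ for all solutions of the homogeneous problem. By the standard duality \cite{TW}, it is equivalent to exact controllability in time $T$ with $F_1,F_2\in L^2(0,T)$. The controlled state space is $\mathcal H\times\mathcal V_0^*$ for \eqref{D} and $\mathcal V\times\mathcal H$ for \eqref{R}.

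\begin{theorem}\label{obs}
Fix the classes in {\rm(H)} and any $\ell,\rho,I_\rho,\gamma,\delta>0$.
\begin{enumerate}
\item[\rm(i)] If $\Theta_1,\Theta_2<2$, every beam satisfying {\rm(H)} is exactly observable and exactly controllable in some time, in both the Dirichlet and the Robin case.
\item[\rm(ii)] If $\Theta_j\ge2$ for some $j$, there is a beam satisfying {\rm(H)} that is neither exactly observable nor exactly controllable in any time, in either case. Its stiffnesses are smooth on $]0,\ell]$, and the one with index $3-j$ is a constant multiple of $x^{\theta_{3-j}}$.
\end{enumerate}
\end{theorem}
\begin{Proof}
(i) Let $\Phi=(i\lambda-\mathbb A_0)Y$, where $\mathbb A_0$ is $\mathbb A_D$ or $\mathbb A_R$. The boundary conditions and the relation $\lambda u=v-i\varphi$ give
\[
|U(\ell)|+|u(\ell)|+\|G\|\le C(|\mathcal CY|+\|\Phi\|).
\]
As $\Lambda=1$, Proposition \ref{inverse} yields \eqref{hautus} for large $\lambda$, and by conjugation for large $|\lambda|$.

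If \eqref{hautus} failed on a bounded set of frequencies, compactness of the inverse would produce an eigenvector with $\mathcal CY=0$ and $\lambda\ne0$. It would satisfy $U(\ell)=0$, contradicting uniqueness for \eqref{S}. Now apply (C1).

(ii) Shrinking $[m_j,M_j]$ to the point $\theta_j$ moves $\Theta_j$ continuously to $\theta_j<2$. We may therefore pass to a subclass with $\Theta_j=2$. By Proposition \ref{one}, $\log\lambda$ is attained. Apply Proposition \ref{glue} with $\Gamma_0=1$, and then (C1).
\end{Proof}

\section{Stabilizability}\label{secstab}
\begin{theorem}\label{stab}
Fix the classes in {\rm(H)}, and consider \eqref{beam}, \eqref{R}, \eqref{FB} with any $\alpha,\beta,\gamma,\delta>0$.
\begin{enumerate}
\item[\rm(i)] Every beam satisfying {\rm(H)} is exponentially stable if and only if $\Theta_1,\Theta_2<2$.
\item[\rm(ii)] Every beam satisfying {\rm(H)} has $\|(i\lambda-\mathbb A)^{-1}\|=O(\Lambda(|\lambda|))$ as $|\lambda|\to\infty$. In particular, if $\sigma>0$, then
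\begin{equation}\label{decay}
E(t)\le Ct^{-2/\sigma}\|\mathbb AY(0)\|^2\qquad(t\ge1,\ Y(0)\in D(\mathbb A)).
\end{equation}
\item[\rm(iii)] Suppose that one of the following holds:
\begin{enumerate}
\item[\rm(a)] $\sigma=\sigma_j$ and $2\le\Theta_j<4-(\theta_s-\theta_j)$ for some $j\in\{1,2\}$;
\item[\rm(b)] $\min\{\sigma_1,\sigma_2\}>\sigma_0$ and $\Theta_s<4$.
\end{enumerate}
Then $\Lambda$ cannot be replaced in {\rm(ii)} by any function that is $o(\Lambda)$. If moreover $\sigma>0$, there is a beam satisfying {\rm(H)} for which \eqref{decay} fails with every exponent larger than $2/\sigma$.
\end{enumerate}
\end{theorem}
\begin{Proof}
By \eqref{diss} and the feedback law, an eigenvector with nonzero imaginary eigenvalue would have $U(\ell)=0$, and so would vanish. Hence $\mathbb A$ has no spectrum on $i\mathbb R$. For $\Phi=(i\lambda-\mathbb A)Y$, the same two facts give
\[
|U(\ell)|^2+|u(\ell)|^2\le C(\|\Phi\|\,\|Y\|+\|\Phi\|^2).
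\]
Proposition \ref{inverse} yields $\|Y\|^2\le C\Lambda(\|\Phi\|\,\|Y\|+\|\Phi\|^2)$, and therefore $\|Y\|\le C\Lambda\|\Phi\|$. With (C2), this proves (ii) and the sufficiency in (i). The beam constructed for Theorem \ref{obs}(ii) has an unbounded resolvent by Proposition \ref{glue}, which proves the necessity.

In case (a) the function $\Lambda$ is attained by Proposition \ref{one}, and in case (b) by Proposition \ref{two}. So the first claim in (iii) follows from Proposition \ref{glue}. For the second, take $\Gamma_0=\lambda^\sigma/\log\lambda$ for large $\lambda$ and use (C2).
\end{Proof}

\begin{example}\rm
The same proof bounds the resolvent of a damped string in class $j$ by $C\Lambda_j$. In case (b) we have $\sigma>\max\{\sigma_1,\sigma_2\}$, so some beam decays more slowly than every string in either class.

For instance, take $\theta_1=1$, $\Theta_1=12$, $\theta_2=19/10$ and $\Theta_2=3$. These values are realized by intervals $[m_j,M_j]$ centered at $\theta_j$ and of length $\pi(\Theta_j-\theta_j)$. Then $\sigma_1=\sigma_2=10$, $\sigma_0=34/5$ and $\sigma=66/5$. All strings in the two classes have energy decay $O(t^{-1/5})$ for classical data, whereas the optimal rate for the class of beams is $t^{-5/33}$. If we let $\theta_2\to2$, keeping $\theta_1=1$ and $\Theta_2=3$ and adjusting $\Theta_1$ so that $\sigma_1=\sigma_2$, then $\sigma/\sigma_1\to2$.
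\end{example}

\begin{remark}\rm
The threshold $\Theta_1,\Theta_2<2$ and the upper bound in Theorem \ref{stab}(ii) hold for all classes in (H). Optimality of $\sigma$ is proved only under (a) or (b). We do not know the optimal exponent for the remaining supercritical classes.
\end{remark}

\end{document}
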